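\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ent}{\mathsf S}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Avg}{\mathsf{Average}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\allowdisplaybreaks

\title{\bfseries Path-DIGing: Decentralized Strongly Log-Concave Sampling\\ with Near-Optimal Communication under Data Similarity}
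\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a time-varying network want a sample from $\pi\propto e^{-\sum_i f_i}$ on $\R^d$, and agent $i$ can query only stochastic gradients of $f_i$, with bounded variance. Suppose that the average of the $f_i$ is $\mu$-strongly convex and $L$-smooth, that each $f_i$ differs from the average by a function with $\beta$-Lipschitz gradient, and that the agents share a source of randomness. We show that total variation error $\epsilon$ can be reached from a cold start in $\widetilde{\mathcal O}(\chi\sqrt{1+\beta/\mu})$ rounds with messages of $\widetilde{\mathcal O}(d)$ bits, where $\chi$ is the mixing time of the network. The dimension, the accuracy and the condition number $L/\mu$ enter the number of rounds only through logarithms. The algorithm applies gradient tracking to whole Langevin trajectories. Its communication errors are made Gaussian and are never corrected, and their sum is the noise that drives the trajectory. It uses polynomially many local gradients. In general it also uses a codebook search that is not polynomial time. The search is unnecessary if the agents know a common $\beta$-similar reference function, as is always the case for $\beta\ge L$. We prove that in high dimension $\Omega(\chi\sqrt{\beta/\mu})$ rounds are necessary on worst-case networks for every algorithm with at most $e^{c\sqrt d}$ local queries, even if messages are unlimited and the mode is known.
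\end{abstract}

\section{Introduction}

When the data of a Bayesian model are divided among $N$ agents, the posterior has the form
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^N f_i,\qquad x\in\R^d,
\end{equation}
where $f_i$ is known only to agent $i$. The agents talk to their current neighbors in a graph that changes over time. Communication is usually the scarce resource, so the basic question is how many rounds one sample requires.

For the problem of \emph{minimizing} $f$, the answer depends on how much the agents' data differ. Let $\bar f=f/N$ be $\mu$-strongly convex and $L$-smooth, and let the Hessians of $f_i$ and $\bar f$ differ by at most $\beta$. Up to logarithms, $\sqrt{1+\beta/\mu}$ network-wide averages are necessary and sufficient \cite{AS,KBBGS}. For convex $L$-smooth $f_i$ one may take $\beta=L$, but $\beta$ is often far smaller. A shared prior contributes nothing to it, however stiff the prior is. For identically distributed data, $\beta/L$ typically decays like the inverse square root of the local sample size \cite{SSZ}.

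The guarantees for \emph{sampling} are much weaker. DIGing-SGLD \cite{BGKZZ} combines Langevin dynamics with the gradient tracking of DIGing \cite{NOS}. Over time-varying networks it reaches Wasserstein accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ rounds, with a constant that is polynomial in $d$ and in $\kappa=L/\mu$. In optimization a tracker converges geometrically because the iterates settle. A Langevin chain never settles, and its tracker has to follow fresh noise at each of many small steps.

We show that the rate known for optimization can nevertheless be attained. Our algorithm, \emph{Path-DIGing}, treats a long stretch of a Langevin trajectory as the unknown of an equation and solves that equation by gradient tracking. The tracker is then a very long vector, which the agents cannot afford to average accurately. They average it with a Gaussian error instead. The cost of doing so depends on their disagreement relative to the size of the error, and not on the length of the vector. A tracking recursion retains every error that enters it. We halve the variance of the errors at each iteration, and arrange that their sum is the white noise that the Langevin equation requires.

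\subsection{Relation to Prior Work}

Decentralized Langevin algorithms were analyzed on static graphs in \cite{GGHZ} and on time-varying graphs in \cite{BGKZZ}. With a central server, Liang et al.\ \cite{LWLS} obtain Wasserstein error $\epsilon$ in $\widetilde{\mathcal O}((d/\epsilon^2)^{1/3})$ rounds at fixed $\mu$ and $L$. Their count is logarithmic when their measure of heterogeneity is at most of order $\epsilon^2$. Ours is polylogarithmic in $d/\epsilon$ at every fixed $\beta/\mu$.

One can also run a centralized sampler and average the local gradients at each query. Known query bounds include $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ from a warm start (see \cite[Table~1]{ZS}), and $d^{o(1)}$ for $\kappa=2$ and constant accuracy \cite{OAI}. This route cannot give a polylogarithmic bound: Zhou and Suzuki \cite{ZS} prove that $\exp(\Omega(\log^{1/3}d))$ queries are necessary already for $\kappa=2$. Our agents evaluate many gradients per round and communicate little about each.

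Several ingredients come from earlier work. Solving for a trajectory by fixed-point iteration is the basis of parallel samplers \cite{SL,ACV}. Preconditioning with a local function is the idea of DANE \cite{SSZ}, and it is combined with gradient tracking in \cite{SSD}. Our coding step is the correlated sampling of Braverman and Rao \cite{BR}, in the Poisson form of Li and Anantharam \cite{LA}. Hegazy et al.\ \cite{HLLD} use compression with Gaussian error to supply the noise of a single Langevin step. What we add is the division of the noise among the iterations of a solver, which allows a whole trajectory to be produced in few rounds.

The chain that we simulate uses the Gaussian augmentation of the proximal sampler \cite{LST}, and is related to the dynamics of \cite{LZT}. Its analysis follows Lu's use of the second derivative of the Wasserstein distance \cite{Lu}, in the integrated form of \cite{MSWW}. Bou-Rabee \cite{Bou} gave a discrete-time version of that method. We derive the discrete inequality that we need from a known bound in entropic transport \cite{GLR}. The lower bound combines the rotating stars of \cite{KGGR} with a chain of hidden directions in the style of \cite{WS}.

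\subsection{Our Contributions}

Theorem~\ref{thm:upper} gives a sampler with $\widetilde{\mathcal O}(\chi\sqrt{1+\beta/\mu})$ rounds and $d$ short numbers per message. It assumes a smooth and strongly convex average, $\beta$-similar local functions, gradient noise of bounded variance, and shared randomness. The local functions need not be convex, and no warm start or higher derivative bound is needed. Theorem~\ref{thm:lower} shows that the number of rounds is optimal up to logarithms, in high dimension and among algorithms with at most $e^{c\sqrt d}$ local queries.

These are results about communication. The number of local gradients is a polynomial of large degree, and the general algorithm searches an exponentially large random codebook. Corollary~\ref{cor:poly} removes the search when a common reference function is available. We make no claim about practical performance.

\subsection{Notation}

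The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is $\mathcal S_{\mu,L}$. We write $\TV$, $\KL$ and $\cW_2$ for total variation distance, relative entropy and $2$-Wasserstein distance, and $\Ent$ for differential entropy. The relative Fisher information is $I(\rho\,\|\,\nu)=\int\|\nabla\log(\rho/\nu)\|^2d\rho$. For a sequence of vectors, $\|x\|_\infty=\max_k\|x_k\|$. The letters $c,C$ denote positive absolute constants whose values may change. The notation $\widetilde{\mathcal O}$ hides powers of $\log\Gamma$, with $\Gamma$ as in \eqref{eq:Gamma}.

\section{Preliminaries and Problem Formulation}

\subsection{Communication over a Time-Varying Network}

In round $t$, each agent sends a message to its neighbors in a graph $\mathcal G(t)$. Between rounds it may compute and call its own oracle.

\begin{assumption}\label{as:W}
The mixing matrices $W^{(t)}$ are nonnegative and doubly stochastic, and $W^{(t)}_{ij}=0$ if $i\ne j$ are not neighbors in $\mathcal G(t)$. There are $B\ge1$ and $\delta<1$ such that every product of $B$ consecutive matrices is within $\delta$ of $\frac1N1_N1_N^\top$ in operator norm. We set $\chi=B/(1-\delta)$.
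\end{assumption}

This is the joint spectral condition of \cite{NOS,BGKZZ}. The individual graphs may be disconnected.

\subsection{Local Functions and Oracles}

\begin{assumption}\label{as:f}
The average $\bar f=f/N$ belongs to $\mathcal S_{\mu,L}$. For each $i$, the map $\nabla f_i-\nabla\bar f$ is $\beta$-Lipschitz, and $\|\nabla f_i(0)\|\le G$.
\end{assumption}

\begin{assumption}\label{as:noise}
A query of agent $i$ at $x$ returns $\widetilde\nabla f_i(x,v)$, where $v$ is a fresh independent seed. The answer has mean $\nabla f_i(x)$ and mean squared error at most $\sigma^2$. The agents also share an unlimited source of randomness, independent of the functions and of the seeds.
\end{assumption}

Each agent knows its index, its mixing weights, and the parameters above. For a target accuracy $\epsilon\in(0,1)$, put
\begin{equation}\label{eq:Gamma}
\kappa_\beta=1+\frac\beta\mu,\qquad
\Gamma=d+N+\chi+\frac{L+\beta}{\mu}+\frac{G+\sigma}{\sqrt\mu}+\frac1\epsilon .
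\end{equation}

\section{Path-DIGing for Time-Varying Networks}\label{sec:alg}

We first change units. Let $F_i(x)=Nf_i\big(x/\sqrt{N(\mu+\beta)}\big)$ and $F=\frac1N\sum_iF_i$, and set $\gamma=\kappa_\beta^{-1/2}$ and $\ell=1+L/\mu$. Then
\begin{equation}\label{eq:units}
F\in\mathcal S_{\gamma^2,\ell},\qquad \nabla F_i\text{ is $\ell$-Lipschitz},\qquad \nabla F_i-\nabla F\text{ is $1$-Lipschitz}.
\end{equation}
It suffices to sample from the density proportional to $e^{-F}$. Let $x_*$ be the minimizer of $F$. In the analysis we take $F(x_*)=0$.

The algorithm has absolute constants $\tau\in(0,1)$ and $C_0,C_1,C_2,C_3$. They are fixed in this order, $\tau$ small enough and the others large enough. Let $n$ be the least power of two above $\Gamma^{C_2}$, and set
\[
\eta=\tau/n,\qquad K=n\lceil C_1\gamma^{-1}\log\Gamma\rceil,\qquad \Lambda=\lceil C_3\log\Gamma\rceil,\qquad a=1-\gamma\eta .
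\]
Whenever an agent needs $\nabla F_i$, it uses a mini-batch of $8^\Lambda=\Gamma^{\mathcal O(1)}$ oracle calls. A quantity is \emph{common} if all agents hold the same value of it.

\paragraph{The chain.} The agents simulate $K$ steps of
\begin{align}
p_{k+1}&=ap_k+\sqrt{1-a^2}\,w_k-\eta\nabla F(x_k),\qquad q_{k+1}=q_k+\eta p_{k+1},\label{eq:pq}\\
x_{k+1}&=x_k-\eta\big(\nabla F(x_k)+x_k-q_k-p_{k+1}\big)+\sqrt{2\eta}\,\xi_k,\label{eq:x}
\end{align}
where the $w_k,\xi_k$ are independent standard Gaussian vectors. The pair $(q,p)$ carries momentum and provides acceleration. The offset $z=x-q$ follows overdamped dynamics, which are stable even when $F$ is stiff.

The $w_k$ come from the shared randomness. So does the initial state, for which $x_0\sim\cN(\hat x,\frac1{2\ell}I)$, $z_0\sim\cN(0,I)$ and $p_0\sim\cN(0,I)$ are independent. Here $\hat x$ is a common point with $\|\hat x-x_*\|^2\le1/\ell$, computed in Lemma~\ref{lem:init}.

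The steps are grouped into \emph{windows} of $n$ steps, and we index the current window by $0,\dots,n$. Given its initial state and the $w_k$, any path $x=(x_0,\dots,x_n)$ determines $q$ and $p$ through \eqref{eq:pq}. Define the drift along that path by
\[
\cA(x)_k=\nabla F(x_k)+x_k-q_k-p_{k+1},\qquad 0\le k<n .
\]
Define $\cA_i$ in the same way, with $F_i$ in place of $F$ both here and in \eqref{eq:pq}. Then $\cA=\frac1N\sum_i\cA_i$. A difference $\cA_i(x)-\cA_i(x')$ does not depend on $q_0$, $p_0$ or $w$, so agent $i$ can compute it.

\paragraph{Two subroutines.} Suppose agent $i$ holds $b_i\in\R^m$. Both subroutines take a noise level $s>0$ and a number $\theta\ge1$, and rely on the promise
\begin{equation}\label{eq:promise}
\max_i\|b_i-b_1\|\le\theta s .
\end{equation}
Up to a small error, $\Share$ returns a common vector with law $\cN(b_1,s^2I)$, and $\Avg$ returns a common vector with law $\cN(\bar b,s^2I)$, where $\bar b=\frac1N\sum_ib_i$. They are constructed in Lemma~\ref{lem:gauss}.

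\paragraph{The local models.} At iteration $j$ of a window, the agents hold a common path $x^{(j)}$ and a common tracker $y^{(j)}\in\R^{nd}$. Agent $i$ predicts the next path by solving
\[
x_{k+1}=x_k-\eta\big[\cA_i(x)-\cA_i(x^{(j)})+y^{(j)}\big]_k .
\]
Let $u$ and $v$ be the changes in $p$ and $q$ when $x^{(j)}$ is replaced by $x$. In terms of $\omega=(x,u,v)$, the prediction starts at $(x_0,0,0)$ and applies the maps $\Phi_{i,k}(\omega)=(x^+,u^+,v^+)$ given by
\begin{equation}\label{eq:Phi}
\begin{gathered}
g=\nabla F_i(x)-\nabla F_i(x^{(j)}_k),\qquad u^+=au-\eta g,\qquad v^+=v+\eta u^+,\\
x^+=x-\eta\big(g+x-x_k^{(j)}-v-u^++y_k^{(j)}\big).
\end{gathered}
\end{equation}
We write $\Phi_k$ for the same map with $F$ in place of $F_i$.

\paragraph{One window of Path-DIGing.} The agents begin with a common $x_0$ and common approximations of $q_0$, $p_0$ and $\nabla F(x_0)$.
\begin{enumerate}
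\item Let $x^{(0)}$ be the constant path at $x_0$. Compute $\cA(x^{(0)})$ from the approximations, and add a shared $\cN(0,\eta^{-1}I)$ vector to obtain $y^{(0)}$.
\item For $j=0,\dots,\Lambda-1$, perform two updates.
\begin{enumerate}
\item \emph{Path update.} Set $\hat\omega_0=(x_0,0,0)$ and do the following for $r=n,n/2,\dots,1$. For every odd multiple $k\le n$ of $r$, agent $i$ applies $\Phi_{i,k-r},\dots,\Phi_{i,k-1}$ to the common state $\hat\omega_{k-r}$. It stacks the results into $b_i$. One call of $\Share$, with $s=2^{-j/2}/\Lambda$ and $\theta^2=C_0d\Lambda^3$, defines the common states $\hat\omega_k$ for these $k$. At the end, $x^{(j+1)}_k$ is the first component of $\hat\omega_k$.
\item \emph{Tracker update.} With $s^2=2^{-j-1}/\eta$ and $\theta^2=C_0d\Lambda$, set
\begin{equation}\label{eq:track}
y^{(j+1)}=y^{(j)}+\Avg\big(\cA_i(x^{(j+1)})-\cA_i(x^{(j)})\big).
\end{equation}
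\end{enumerate}
\item Add shared $\cN(0,2^{-\Lambda/2}I)$ noise to entries $1,\dots,n$ of $x^{(\Lambda)}$, and \emph{commit} the resulting path. Each agent runs \eqref{eq:pq} along it with its own $F_i$, starting from the common approximations. The agents average their values of $q_n$, $p_n$ and $\nabla F_i(x_n)$ for use in the next window.
\end{enumerate}
The output is the last committed point, converted to the original units. The noise $\xi$ of \eqref{eq:x} is never drawn explicitly. It arises from the noise in step 1 and the errors in \eqref{eq:track}.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:W}--\ref{as:noise}, Path-DIGing stops after
\[
\mathcal O\Big(\chi\sqrt{1+\beta/\mu}\;\log^6\Gamma\Big)
\]
rounds. Each message consists of $d$ numbers of $\mathcal O(\log\Gamma)$ bits, and each agent makes $\Gamma^{\mathcal O(1)}$ oracle calls. Other local computation is not bounded. The outputs $X_1,\dots,X_N$ of the agents can be coupled with $X\sim\pi$ so that
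\[
\mathbb P(X_1=\dots=X_N=X)\ge1-\epsilon .
\]
\end{theorem}

\begin{corollary}[Polynomial time]\label{cor:poly}
Suppose in addition that every agent can evaluate the exact gradient of one function $f_0$ for which $\nabla f_0-\nabla\bar f$ is $\beta$-Lipschitz. Then the conclusions of Theorem~\ref{thm:upper} hold for an algorithm with $\Gamma^{\mathcal O(1)}$ real arithmetic operations, random draws and gradient evaluations per agent.
\end{corollary}

If every $f_i\in\mathcal S_{\mu,L}$, as in \cite{BGKZZ}, the corollary applies with $f_0=0$ and $\beta=L$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\beta\ge C\mu$, let $d\ge C(\beta/\mu)^3$ be even, let $B\ge1$, and let $N$ be a multiple of $3$. There is a network satisfying Assumption~\ref{as:W} with $\delta=1-1/N$ on which the following holds. Consider any algorithm, with shared randomness and unrestricted messages and computation, that uses at most $c\chi\sqrt{\beta/\mu}$ rounds and at most $e^{c\sqrt d}$ exact local value and gradient queries. For any prescribed agent, there are functions $f_i\in\mathcal S_{\mu,\mu+\beta}$ that satisfy Assumption~\ref{as:f} and are all minimized at the origin, for which the law of that agent's output is at total variation distance at least $1/4$ from $\pi$.
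\end{theorem}

For constant $\epsilon$ and $d\ge C\log^2\chi$, Path-DIGing stays within this query budget on these instances. The two theorems then match up to the factor $\log^6\Gamma$.

\begin{remark}[Wasserstein distance]
The same bounds hold for the requirement $\sqrt{N\mu}\,\cW_2(\Law(X_i),\pi)\le\epsilon$. In units with $N\mu=1$ we have $\E_\pi\|X\|^4\le\Gamma^C$. Run the algorithm with accuracy $\epsilon'$ and project the output onto the ball of radius $R$ about the origin. The Wasserstein error is at most $2R\sqrt{\epsilon'}+(\E_\pi\|X\|^4)^{1/2}/R$. It is at most $\epsilon$ for suitable $R$ and $1/\epsilon'$ that are polynomial in $\Gamma$.
\end{remark}

\begin{remark}[Nonsmooth priors]
Let the target be proportional to $e^{-\psi-\sum_if_i}$, where $f_i\in\mathcal S_{\mu,L}$ and $\psi$ is convex and $G$-Lipschitz, with a proximal map known to all agents. The Moreau envelope $\psi'$ with parameter $\epsilon/G^2$ is uniformly within $\epsilon/2$ of $\psi$. Add $\psi'/N$ to each $f_i$, and apply Corollary~\ref{cor:poly} with $f_0=\psi'/N$ and $\beta=L$. This takes $\widetilde{\mathcal O}(\chi\sqrt{L/\mu})$ rounds, because the smoothness $G^2/\epsilon$ of $\psi'$ enters only through $\log\Gamma$.
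\end{remark}

\subsection{Proofs of the Main Results}

The upper bound has three parts: the cost of the subroutines, the convergence of the chain, and the accuracy with which a window simulates the chain. The lemmas are proved in Appendix~\ref{app:proofs}.

Call a quantity \emph{negligible} if it is at most $(\Gamma\Lambda)^Ce^{-c\Lambda}$, with $c,C$ independent of $C_3$. A sum of $(\Gamma\Lambda)^C$ such quantities is negligible. Taking $C_3$ large makes a negligible quantity smaller than any fixed power of $1/\Gamma$.

By Chebyshev's inequality, all mini-batch gradients have error at most $2^{-\Lambda}$, except with negligible probability. For the analysis we replace any estimate with a larger error by the exact gradient, so that this bound always holds.

\subsubsection{Cost of communication}

A \emph{word} is a multiple of $2^{-2\Lambda}$ of absolute value at most $2^\Lambda$. Numbers are rounded and clipped to words before they are summed.

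\begin{lemma}\label{lem:sum}
If each agent holds a vector of $d$ words, all agents can learn the exact sum in $\mathcal O(\chi\Lambda)$ rounds, with messages of $d$ numbers of $\mathcal O(\Lambda)$ bits.
\end{lemma}

We call this operation a \emph{sum}. It also broadcasts $d\Lambda$ bits, if all agents but one contribute zero.

\begin{lemma}\label{lem:gauss}
Let $m,\theta\le(\Gamma\Lambda)^C$. Then $\Share$ can be implemented with $\mathcal O(1+\theta^2/(d\Lambda))$ sums, and $\Avg$ with $\mathcal O(1+\theta^2\Lambda^2/d)$ sums. Neither calls a gradient oracle. If \eqref{eq:promise} holds, the joint law of the agents' outputs is within negligible total variation distance of that of a common vector with the prescribed Gaussian law.
\end{lemma}

The lemma puts no bound on the norms of the $b_i$. The stiff part of the drift is therefore free of charge, because it is the same for all agents.

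\begin{lemma}\label{lem:init}
A common $\hat x$ with $\|\hat x-x_*\|^2\le1/\ell$ can be computed with $\mathcal O(\gamma^{-1}\Lambda^2)$ sums and $(\Gamma\Lambda)^C$ gradient estimates and arithmetic operations.
\end{lemma}

\subsubsection{Convergence of the chain}

With $z=x-q$, define
\[
\cH(q,z,p)=F(q+z)+\tfrac12\|z\|^2+\tfrac12\|p\|^2,\qquad \Pi\propto e^{-\cH}.
\]
Under $\Pi$, the vector $x=q+z$ has the target law. We say that the chain \emph{exits} at step $k$ if $\cH(q_k,z_k,p_k)>d\Lambda$.

\begin{lemma}\label{lem:chain}
For the chain \eqref{eq:pq}--\eqref{eq:x}, the law of $x_K$ is within $\epsilon/8$ of the target in total variation. The probability of an exit at some step $k\le K$ is at most $\epsilon/8$.
\end{lemma}

The total time $K\eta$ is of order $\gamma^{-1}\log\Gamma$. The smoothness $\ell$ forces a small stepsize, but it affects the number of windows only through the logarithm.

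\subsubsection{Simulation of one window}

The gradient in \eqref{eq:Phi} cancels to first order in $u^+-x^+$. This suggests the Euclidean norm $\dn{(x,u,v)}^2=\|x\|^2+\|u-x\|^2+\|v\|^2$, in which the local models are stable uniformly in $\ell$.

\begin{lemma}\label{lem:maps}
The maps $\Phi_{i,k}$ are $(1+C\eta)$-Lipschitz for $\dn{\cdot}$, and
\[
\dn{\Phi_{i,k}(x,u,v)-\Phi_k(x,u,v)}\le C\eta\|x-x_k^{(j)}\| .
\]
The map $\cA_i-\cA$ is $C$-Lipschitz and the map $\cA$ is $C\ell$-Lipschitz, both for $\|\cdot\|_\infty$. The constants do not depend on $\tau$.
\end{lemma}

The \emph{true state} at the start of a window is obtained by running \eqref{eq:pq} exactly along the path committed so far. The operator $\cA$ refers to this state. In the \emph{ideal execution} of a window, the subroutines return common vectors with exactly the prescribed laws, given the past, whether or not the promise holds.

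\begin{lemma}\label{lem:window}
Condition on a past in which all agents have held the same common data and no clipping has occurred. Let $\alpha$ be the probability that the chain, continued from the true state, exits at one of the indices $0,\dots,n$. In the ideal execution of the window, up to negligible terms,
\begin{enumerate}
\item[(i)] the probability that some promise fails is at most $\alpha$;
\item[(ii)] the joint law of $w$ and the committed path is within $\alpha$, in total variation, of the corresponding law for the chain.
\end{enumerate}
\end{lemma}

\subsubsection{Completing the proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Couple the algorithm with the chain one window at a time, from the same initial state. Stop at the first disagreement or the first exit of the chain. Before that time, $\|x_k\|$, $\|q_k\|$, $\|p_k\|$ and $\|\nabla F_i(x_k)\|$ are at most $(\Gamma\Lambda)^C$, so nothing is clipped in step 3.

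By Lemma~\ref{lem:gauss}, the real and ideal executions of a window can be coupled to agree unless a promise fails or a negligible event occurs. By Lemma~\ref{lem:window}, the real window can therefore be coupled to agree with the chain except with conditional probability $2\alpha$ plus a negligible term. Sum over the windows the expectation of $\alpha$ on the event that we have not yet stopped. The result is at most the probability that the chain ever exits. By Lemma~\ref{lem:chain}, we stop with probability at most $3\epsilon/8$ plus a negligible term. Coupling $x_K$ with the target costs another $\epsilon/8$. The total is below $\epsilon$.

A path update has $1+\log_2n\le\Lambda$ calls of $\Share$, with $\mathcal O(\Lambda^2)$ sums each. A tracker update has $\mathcal O(\Lambda^3)$ sums. A window thus has $\mathcal O(\Lambda^4)$ sums. There are $\mathcal O(\gamma^{-1}\Lambda)$ windows, and a sum takes $\mathcal O(\chi\Lambda)$ rounds. The cost in Lemma~\ref{lem:init} is smaller. Finally, each agent uses $(\Gamma\Lambda)^C$ mini-batches of size $\Gamma^{\mathcal O(1)}$.
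\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Agent $1$ has a leading role in the subroutines and in Lemma~\ref{lem:init}. For that role the proofs use only that $\nabla F_1-\nabla F$ is $1$-Lipschitz. Give the role to a fictitious agent that holds $f_0$ and is left out of all averages. Every real agent simulates it with the shared randomness. Then $\Share$ needs neither messages nor a codebook. All other steps use polynomially many operations.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\emph{The network.} Divide the agents into groups $\mathcal V_0$, $\mathcal V_1$ and $\mathcal R$ of size $N/3$. In rounds $B,2B,\dots$ the graph is a star whose center cycles through $\mathcal R$, and the mixing matrix is $I$ minus $1/N$ times the graph Laplacian. In the other rounds there are no edges and the matrix is $I$. A star has Laplacian eigenvalues $0$, $1$ and $N$, so $\delta=1-1/N$ and $\chi=BN$.

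\emph{The functions.} Rescale so that $\mu=1/N$. Put $\varkappa=\beta/\mu$, $m=d/2$ and $T=\lfloor c_1\sqrt\varkappa\rfloor\ge2$, where $c_1=e^{-6}/36$. Write points as $\zeta=(w,x)\in\R^m\times\R^m$. Let $e_1,\dots,e_T$ be uniformly random orthonormal vectors in $\R^m$, and define the convex \emph{links}
\[
l_1=\|w\|-\langle e_1,x\rangle-m^{1/4},\qquad l_k=\langle e_{k-1}-e_k,x\rangle-m^{1/4}\quad(2\le k\le T).
\]
For $s\in\{0,1\}$, set
\[
g_s=\sum_{k\equiv s\ (\mathrm{mod}\ 2)}(l_k)_+^2,\qquad
G_s=\max\{g_s,\ 3\|\zeta\|^2-36m\},\qquad
\hat G_s(\zeta)=\min_{\zeta'}\Big\{G_s(\zeta')+\tfrac12\|\zeta-\zeta'\|^2\Big\}.
\]
Links of the same parity depend on orthogonal blocks of variables, so $\sqrt{g_s}$ is $\sqrt2$-Lipschitz. Hence $g_s\le2\|\zeta\|^2$, and the second term of the maximum dominates when $\|\zeta\|\ge6\sqrt m$. The Lipschitz bound also gives $g_s(\zeta)\le2g_s(\zeta')+4\|\zeta-\zeta'\|^2$, so $g_s/8\le\hat G_s\le G_s$.

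Let $Nf_i=\frac12\|\zeta\|^2+\varkappa\hat G_s$ for $i\in\mathcal V_s$, and $Nf_i=\frac12\|\zeta\|^2$ for $i\in\mathcal R$. Each $\hat G_s$ is convex, $1$-smooth, nonnegative and zero at the origin. So $f_i\in\mathcal S_{\mu,\mu+\beta}$, with minimizer $0$. Each $f_i-\bar f$ is a difference of convex $\beta$-smooth functions and thus has a $\beta$-Lipschitz gradient.

\emph{The target is correlated with $e_T$.} Let $r=\sqrt{m/T}\ge1$ and let $\mathsf g$ be the standard Gaussian measure. Let $A$ be the set where $\|w\|\le r$, all $\langle e_k,x\rangle$ lie in $[r,r+1]$, and the remaining component of $x$ has squared norm at most $4m$. On $A$ all links are nonpositive and $\|\zeta\|^2\le9m$, so $G_0=G_1=0$. Therefore $\pi\le\mathsf g/\mathsf g(A)$. Moreover,
\[
\mathsf g(A)\ge e^{-4m}\,\mathsf g(\|w\|\le r),\qquad
\mathsf g(\|w\|\le e^{-6}r)\le e^{-6m+r^2/2}\,\mathsf g(\|w\|\le r).
\]
It follows that $\pi(\|w\|\le e^{-6}r)\le e^{-m}$. By Lemma~\ref{lem:facts}(e), also $\pi(f>6m)\le e^{-m}$. Since $f\ge\frac\varkappa{24}\sum_k(l_k)_+^2$, the bound $f\le6m$ implies $\sum_kl_k\le12\sqrt{Tm/\varkappa}\le e^{-6}r/3$. The condition on $d$ gives $Tm^{1/4}\le e^{-6}r/3$. The links telescope to $\langle e_T,x\rangle=\|w\|-Tm^{1/4}-\sum_kl_k$. Hence
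\begin{equation}\label{eq:test}
\pi(\langle e_T,x\rangle>0)\ge1-2e^{-m}\ge0.9 .
\end{equation}

\emph{The output is not.} Give each agent a deterministic \emph{level}, initially $1$ in $\mathcal V_1$ and $0$ elsewhere. After a round, each agent takes the largest level among itself and its neighbors. An agent in $\mathcal V_s$ then rounds its level up to parity $s$.

A new maximal level first appears in only one of the groups $\mathcal V_0,\mathcal V_1$. The next $N/3$ stars have distinct centers. By induction, none of these centers has the new level when its round begins, because a leaf hears only from the center. The other group therefore cannot receive that level during these rounds. If the number of rounds is less than $(T-1)BN/3$, as it is for small $c$, all levels stay below $T$.

Consider the modified execution in which an agent of level $k$ is answered with the function from which all links of index above $k$ are deleted. Its state then depends only on the algorithm's randomness and on $e_1,\dots,e_k$. For an agent in $\mathcal V_s$, the deleted links involve only vectors $e_j$ with $j>k$, by parity.

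Fix a query of such an agent, and let $\zeta'=(w',x')$ be the minimizer that defines the modified $\hat G_s$. The true $G_s$ is everywhere at least the modified one. If they agree at $\zeta'$, then the true value and gradient equal the modified ones. They do agree if $\|\zeta'\|\ge6\sqrt m$, or if $|\langle e_j,x'\rangle|\le m^{1/4}/2$ for all $j>k$. Given $e_1,\dots,e_k$, each such $e_j$ is uniform on the unit sphere of a space of dimension at least $m/2$. By concentration on the sphere, the query is answered differently with probability at most $2Te^{-\sqrt m/576}$.

By a union bound, the two executions agree with probability at least $0.9$. In the modified one, the output has $\langle e_T,x\rangle>0$ with probability at most $1/2$, by the symmetry $e_T\mapsto-e_T$. Comparing with \eqref{eq:test}, the total variation error averaged over the $e_k$ is at least $0.3$. \qed

\section{Conclusion}

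For smooth strongly log-concave targets, and with shared randomness, decentralized sampling over a time-varying network takes $\chi\sqrt{1+\beta/\mu}$ rounds of $d$-dimensional messages, up to logarithms. In high dimension, longer messages do not reduce this count for algorithms with polynomially many queries. Two questions remain open. The first is whether $\Share$, or a substitute for it, can be made polynomial time when there is no reference function. The second is how far the number of local gradients can be reduced at this level of communication.

\appendix

\section{Proofs of Technical Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sum}}

Run $t$ rounds of averaging with the matrices $W^{(\cdot)}$, rounding to multiples of $2^{-3\Lambda}$ after each round. Stochastic matrices do not increase the maximum norm. Each coordinate at each agent is therefore within $\sqrt N\,2^\Lambda\delta^{\lfloor t/B\rfloor}+t2^{-3\Lambda}$ of the average. For a suitable $t=\mathcal O(\chi\Lambda)$ this is less than $2^{-2\Lambda}/(2N)$. Multiplying by $N$ and rounding to a multiple of $2^{-2\Lambda}$ gives the exact sum. \qed

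\subsection{Proof of Lemma~\ref{lem:gauss}}

\emph{The subroutine $\Share$.} This is the argument of \cite{BR,LA}. Let $P_i$ be the density of $\cN(b_i,s^2I)$. The codebook is a shared Poisson process of points $(z,t)\in\R^m\times(0,\infty)$ with Lebesgue intensity. Each point has an independent uniform label of $b=\lceil2\theta^2+2\Lambda\rceil$ bits. Agent $1$ selects the point that minimizes $t/P_1(z)$ and broadcasts its label. Agent $i$ selects the point with that label that minimizes $t/P_i(z)$. Each agent outputs the first component of its point.

The map $(z,t)\mapsto(z,t/P_1(z))$ turns the intensity into $P_1(z)\,dz\,dt$. So the output $Z$ of agent $1$ has density $P_1$, and the minimal value $E$ is an independent standard exponential variable. Given these, the other points form a Poisson process with at most Lebesgue intensity. Agent $i$ errs only if one of them has the same label and satisfies $t/P_i(z)\le EP_1(Z)/P_i(Z)$. This region has measure $EP_1(Z)/P_i(Z)$. The error probability is thus at most
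\[
2^{-b}\int P_1^2/P_i=2^{-b}e^{\|b_i-b_1\|^2/s^2}\le e^{-\Lambda}.
\]
A union bound over the agents completes this part.

\emph{The subroutine $\Avg$.} Let $M=\lceil\theta^2\Lambda\rceil$ and $s'=s\sqrt M$, so that $\|b_i-b_1\|\le s'/\sqrt\Lambda$. The mean of $M$ independent samples of $\cN(\bar b,s'^2I)$ has the required law. We obtain each sample by rejection.

Use $\Share$, with parameter $1$ in place of $\theta$, to produce a common candidate $Z\sim\cN(b_1,s'^2I)$. Its score is
\[
S=\frac1N\sum_{i=1}^N\frac{\|Z-b_1\|^2-\|Z-b_i\|^2}{2s'^2}
=\frac{\langle Z-b_1,\bar b-b_1\rangle}{s'^2}-\frac1N\sum_{i=1}^N\frac{\|b_i-b_1\|^2}{2s'^2}.
\]
By the first expression, $S$ is a sum of locally known numbers. These are at most $C(m+\Lambda)$ in absolute value, except with negligible probability. So one word per agent gives $S$ with negligible error. By the second expression, weighting the candidate's density by $e^S$ gives a multiple of the density of $\cN(\bar b,s'^2I)$. It also shows that $S$ is Gaussian, with mean in $[-1/(2\Lambda),0]$ and variance at most $1/\Lambda$.

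Accept with probability $\min\{1,e^{S-1}\}$, using a shared coin. The acceptance probability is at least $c$, and $\E[e^S;S>1]$ is negligible. The first accepted candidate among $\Lambda$ independent ones therefore exists and has the required law, up to negligible error. All $M\Lambda$ candidates are processed together. Each needs $\mathcal O(1)$ words, which gives the stated cost. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Let $\psi(q)=\min_x\{F(x)+2\|x-q\|^2\}$, and let $\mathsf P(q)$ be the minimizer. The function $\psi$ is $4$-smooth and $(\gamma^2/2)$-strongly convex. It is minimized at $x_*$, and $\nabla\psi(q)=4(q-\mathsf P(q))$. To compute $\mathsf P(q)$, start at $x^0=q$ and iterate
\[
x^{t+1}=\arg\min_x\big\{F_1(x)+\langle\nabla F(x^t)-\nabla F_1(x^t),x\rangle+2\|x-q\|^2\big\}.
\]
By \eqref{eq:units}, the objective is $3$-strongly convex and its linear coefficient is $1$-Lipschitz in $x^t$. So the iteration contracts by $1/3$ toward its fixed point $\mathsf P(q)$. An iteration uses one sum for $\nabla F(x^t)$, $\mathcal O(\ell\Lambda)$ gradient steps by agent $1$, and one broadcast. If $\|q\|\le(\Gamma\Lambda)^C$, then $\Lambda$ iterations give $\nabla\psi(q)$ with neglig ible error, including the effects of rounding and of gradient errors.

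Apply Nesterov's method to $\psi$ from the origin. By \cite[Proposition~4]{SLB}, if the gradient errors are at most $e$, the optimality gap after $k$ iterations is at most
\[
4(1-c\gamma)^k\big(\psi(0)-\psi(x_*)\big)+Ck^2e^2/\gamma^2 .
\]
Since $\|x_*\|\le\Gamma^C$, induction shows that all query points stay polynomially bounded. After $\mathcal O(\gamma^{-1}\log\Gamma)$ iterations the required accuracy is reached. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

In this proof, $P$ denotes quantities bounded by $\Gamma^C$ with $C$ independent of $C_2$ and $C_3$. Taking $C_2$ large makes $\eta P/\epsilon^2$ as small as we wish. In particular, we may assume $2(K+1)\ell\eta^2\le1/4$.

We first study a \emph{split chain} with the same initial law. Its step has three parts:
\begin{enumerate}
\item[(a)] $p\leftarrow ap+\sqrt{1-a^2}\,w$;
\item[(b)] $p\leftarrow p-\eta\nabla F(q+z)$, and then $q\leftarrow q+\eta p$;
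\item[(c)] $z$ follows $dz=-(\nabla F(q+z)+z)\,dt+\sqrt2\,dW_t$ for time $\eta$, with $q$ fixed.
\end{enumerate}
Parts (a) and (c) preserve $\Pi$. Part (b) preserves volume. Writing $+$ for the values after (b), smoothness gives $\cH^+-\cH\le\frac{\eta^2}2(\ell\|p^+\|^2-\|\nabla F(q+z)\|^2)\le\ell\eta^2\cH^+$. Hence
\begin{equation}\label{eq:energy}
\cH^+\le(1+2\ell\eta^2)\cH .
\end{equation}
We have $F(x)\le\ell\|x-\hat x\|^2+1$ and $\int e^{-F}\le(2\pi/\gamma^2)^{d/2}$. So the initial law is at most $M_0\Pi$, where $M_0=e(2\ell/\gamma^2)^{d/2}$.

\emph{Step 1: exits.} Kill the split chain when $\cH>d\Lambda$, initially or after any part of a step. By \eqref{eq:energy}, part (b) multiplies the bound on the surviving density, relative to $\Pi$, by at most $e^{2\ell\eta^2d\Lambda}$. Just before each test, the surviving measure is thus at most $M_0e^{d\Lambda/4}\Pi$. By Lemma~\ref{lem:facts}(e), the probability of being killed is at most $(3K+1)M_08^de^{-d\Lambda/4}$, which is negligible.

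\emph{Step 2: dissipation.} From now on there is no killing. Let $\nu=e^{-\phi}$ be the law of $q$ under $\Pi$, and let $\Pi_q$ be the conditional law of $z$. Let $H_k=\KL(\Law(q_k,z_k,p_k)\,\|\,\Pi)$. The chain rule splits it as $H_k=H_k^q+H_k^z+H_k^p$, where the terms refer to $q$, to $z$ given $q$, and to $p$ given $(q,z)$. Put
\[
I_k=\E\,I\big(\Law(z_k\mid q_k)\,\|\,\Pi_{q_k}\big),\qquad D_k=\tfrac12\cW_2^2(\Law(q_k),\nu).
\]
The law $\Pi_q$ is $1$-strongly log-concave, and $\nu$ is $(\gamma^2/2)$-strongly log-concave. By Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:lsi}
H^z_k\le\tfrac12I_k,\qquad D_k\le2\gamma^{-2}H_k^q .
\end{equation}
Lemma~\ref{lem:facts}(e) and the variational formula for entropy give $\E_\rho\cH\le2\KL(\rho\,\|\,\Pi)+5d$ for every law $\rho$.

Apply Lemma~\ref{lem:facts}(b) conditionally. Part (a) lowers the entropy by at least $\gamma\eta H_k^p$. Part (c) lowers it by at least $\eta I_{k+1}$; here we use that conditioning on $p$ as well can only increase the mean Fisher information. Part (b) changes it by the mean change of $\cH$. Thus
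\[
H_{k+1}\le H_k-\gamma\eta H_k^p-\eta I_{k+1}+2\ell\eta^2(2H_k+5d).
\]
It follows that $H_k\le P$ for $k\le K+1$. The second moments of $q_k$, $z_k$, $p_k$ and $\nabla F(x_k)$ are then also at most $P$. Set $R_k=\gamma H_k^p+I_k$. Since $K\eta\le P$, there is $\varrho\le\eta P$ such that
\begin{equation}\label{eq:diss}
H_t\le H_s+\varrho,\qquad \eta\sum_{k=s+1}^tR_k\le H_s+\varrho\qquad(0\le s\le t\le K).
\end{equation}

\emph{Step 3: second differences.} Let $k\ge1$, let $q^*\sim\nu$ be the image of $q_k$ under the optimal transport map, and put $\Delta=q_k-q^*$. We have $q_{k+1}=q_k+\eta p_{k+1}$ and $q_{k-1}=q_k-\eta p_k$. Apply Lemma~\ref{lem:flight} with $V=p_{k+1}$ and with $V=-p_k$.

The velocity entropies in that lemma can only increase if we also condition on $z_k$. They are therefore at most $H_k^p+\eta P$ and $H_k^p$, respectively. For the first bound, note that the shift by $\eta\nabla F(x_k)$ is a function of $(q_k,z_k)$ and so changes only the second-moment term. Next,
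\[
\Ent(q_{k\pm1})-\Ent(\nu)=\E\phi(q_{k\pm1})-\E_\nu\phi-H^q_{k\pm1}.
\]
The function $\phi$ is $1$-smooth, and $\E\|\nabla\phi(q_k)\|^2\le2d+4D_k\le P$. Hence $\E\phi(q_{k\pm1})\le\E\phi(q_k)+\eta P$. Adding the two inequalities and dropping $-\frac12H^q_{k-1}$ gives
\[
\frac{D_{k+1}-2D_k+D_{k-1}}{\eta^2}\le-\E\langle\gamma p_k+\nabla F(x_k),\Delta\rangle+2H_k^p+\E\phi(q_k)-\E_\nu\phi-\tfrac12H^q_{k+1}+\eta P .
\]
Lemma~\ref{lem:force}, applied conditionally on $q_k$, gives $\E\langle\nabla F(x_k),\Delta\rangle\ge\E\phi(q_k)-\E_\nu\phi-\frac12I_k$. Since $\E\|\E[p_k\mid q_k]\|^2\le2H_k^p$, the bounds \eqref{eq:lsi} give
\[
-\gamma\E\langle p_k,\Delta\rangle\le(8H_k^pH_k^q)^{1/2}\le\tfrac18H_k+16H_k^p,\qquad H^q_{k+1}\ge H_{k+1}-R_{k+1}/\gamma .
\]
We conclude that
\begin{equation}\label{eq:second}
\frac{D_{k+1}-2D_k+D_{k-1}}{\eta^2}\le-\tfrac12H_{k+1}+\tfrac18H_k+\frac{18R_k+R_{k+1}}\gamma+\eta P .
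\end{equation}

\emph{Step 4: decay.} Let $r=\lceil160/(\gamma\eta)\rceil$ and $t=s+2r\le K$. Average \eqref{eq:second} over $s<k<t$ with the weights $\min\{k-s,t-k\}/r^2$. They sum to one and are at most $1/r$. The left side becomes
\[
\frac{D_s+D_t-2D_{s+r}}{(r\eta)^2}\ge-\frac{4(H_s+\varrho)}{160^2}.
\]
By \eqref{eq:diss}, the right side is at most $-\frac12(H_t-\varrho)+(\frac18+\frac{19}{160})(H_s+\varrho)+\eta P$. Therefore $H_t\le\frac12H_s+\eta P$. Now $H_0\le\log M_0$ and $K/(2r)\ge c\tau C_1\log\Gamma$. For large $C_1$ and $C_2$ we obtain $H_K\le\epsilon^2/128$. By Pinsker's inequality, the split chain ends within $\epsilon/16$ of $\Pi$.

\emph{Step 5: discretization.} The chain \eqref{eq:pq}--\eqref{eq:x} is the split chain with the drift in (c) frozen at $-(\nabla F(x_k)+z_k)$. Along the split chain, the two drifts differ by at most $\eta P$ in mean square. By Girsanov's theorem and the chain rule, the relative entropy between the laws of the two paths is at most $K\eta^2P$. This is again of the form $\eta P$. The paths are thus within $\epsilon/16$ in total variation, and Steps 1 and 4 give the two claims. \qed

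\subsection{Proof of Lemma~\ref{lem:maps}}

Let $\delta\omega=(\delta x,\delta u,\delta v)$ be the difference of two states, and let $\delta g$ be the difference of their values of $g$. By \eqref{eq:units}, $\langle\delta g,\delta x\rangle\ge-\|\delta x\|^2$ and $\|\delta g\|\le\ell\|\delta x\|$. Since $\eta\ell^2\le1$, we get $\|\delta x-\eta\,\delta g\|^2\le(1+3\eta)\|\delta x\|^2$. In the coordinates $(x,u-x,v)$, the difference of the images is $(\delta x-\eta\,\delta g,\ \delta u-\delta x,\ \delta v)$ plus a remainder of norm at most $C\eta\dn{\delta\omega}+C\eta^2\|\delta g\|\le C\eta\dn{\delta\omega}$. This proves the Lipschitz bound.

Replacing $F_i$ by $F$ changes $g$ by at most $\|x-x_k^{(j)}\|$, which gives the second claim. Finally, $n\eta\le1$. So changing every gradient in \eqref{eq:pq} by at most $e$ changes every $p_k$ and $q_k$ by at most $e$. This gives the claims about $\cA_i-\cA$ and $\cA$. \qed

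\subsection{Proof of Lemma~\ref{lem:window}}

Put $\varepsilon_j=(d\Lambda2^{-j})^{1/2}$.

\emph{Step 1: the errors define a copy of the chain.} Let $\zeta^{(0)}$ be the noise added in step 1 of the algorithm. For $1\le j\le\Lambda$, let $\zeta^{(j)}$ be the output of the $j$th call of $\Avg$ minus the mean of its inputs. In the ideal execution, $\zeta^{(j)}$ has law $\cN(0,2^{-j}\eta^{-1}I)$ and is independent of $w$ and of everything generated earlier. Continue the sequence for $j>\Lambda$ with independent vectors of the same form. Then $\zeta=\sum_{j\ge0}\zeta^{(j)}$ has law $\cN(0,2\eta^{-1}I)$. The path
\[
X_0=x_0,\qquad X_{k+1}=X_k-\eta\big(\cA(X)_k+\zeta_k\big)
\]
therefore has exactly the law of the chain, jointly with $w$.

The recursion \eqref{eq:pq} is affine in the gradients, and $a\le1$. So the common approximations of $q_0$, $p_0$ and $\nabla F(x_0)$ have error at most $C(K/n)^22^{-\Lambda}$. Telescoping \eqref{eq:track} gives
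\begin{equation}\label{eq:invariant}
y^{(j)}=\cA(x^{(j)})+\sum_{l\le j}\zeta^{(l)}+\rho^{(j)},\qquad\|\rho^{(j)}\|_\infty\le2^{-\Lambda/2},
\end{equation}
where $\rho^{(j)}$ collects these errors and the gradient errors. Let $e_j=\|x^{(j)}-X\|_\infty$. With probability $1-\alpha$, the path $X$ does not exit. Then $\|z_k\|,\|p_k\|\le\sqrt{2d\Lambda}$ along it, so $e_0\le5\varepsilon_0$.

\emph{Step 2: the model of agent 1 is close to $X$.} Fix $j<\Lambda$. Let $\tilde\omega_k$ be the exact trajectory of the maps $\Phi_{1,k}$ from $(x_0,0,0)$. Let $\Omega_k=(X_k,U_k,V_k)$, where $U$ and $V$ are the changes in $p$ and $q$, computed with $F$, when $x^{(j)}$ is replaced by $X$. By \eqref{eq:invariant},
\[
\Omega_{k+1}=\Phi_k(\Omega_k)+\big(\eta\rho^{(j)}_k-(\eta2^{-j})^{1/2}\xi_k',\,0,\,0\big),\qquad \xi'=(\eta2^j)^{1/2}\sum_{l>j}\zeta^{(l)} .
\]
Condition on $w$ and on the execution up to the computation of $y^{(j)}$. This fixes $\tilde\omega$, $x^{(j)}$ and $\rho^{(j)}$. The $\xi'_k$ remain independent standard Gaussian vectors, and $\Omega_k$ depends only on $\xi'_0,\dots,\xi'_{k-1}$. By Lemma~\ref{lem:maps}, the difference $\Delta_k=\tilde\omega_k-\Omega_k$ satisfies $\Delta_0=0$ and
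\[
\Delta_{k+1}=A_k+(\eta2^{-j})^{1/2}(\xi_k',0,0),\qquad \dn{A_k}\le(1+C\eta)\dn{\Delta_k}+C\eta(e_j+2^{-\Lambda/2}),
\]
where $A_k$ depends only on $\xi'_0,\dots,\xi'_{k-1}$.

Expand $\dn{\Delta_{k+1}}^2$. The cross term is conditionally a centered Gaussian variable with variance at most $8\eta2^{-j}\dn{A_k}^2$. Apply the exponential supermartingale inequality with parameter $2^j/4$. Except with probability $e^{-\Lambda}$, every partial sum of the cross terms is at most $4\Lambda2^{-j}+\eta\sum_k\dn{A_k}^2$. Also $\|\xi_k'\|^2\le Cd\Lambda$ for all $k$, except with negligible probability. Since $\dn{A_k}^2\le(1+C\eta)\dn{\Delta_k}^2+C\eta(e_j^2+\varepsilon_j^2)$, summation gives
\[
\max_k\dn{\Delta_k}^2\le C\tau\Big(\max_k\dn{\Delta_k}^2+e_j^2\Big)+C\varepsilon_j^2,
\]
with $C$ independent of $\tau$. We fix $\tau$ so small that this implies
\begin{equation}\label{eq:contract}
\max_k\dn{\tilde\omega_k-\Omega_k}\le\tfrac14e_j+C\varepsilon_j .
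\end{equation}

\emph{Step 3: the common path is close to $X$.} Consider any $\hat\omega_k$, or any intermediate state that agent $1$ computes in the path update. It arises from $(x_0,0,0)$ by applying $\Phi_{1,0},\Phi_{1,1},\dots$ in order, with two kinds of perturbation. Each map has a gradient error of size at most $C\eta2^{-\Lambda}$. There are also at most $1+\log_2n\le\Lambda$ perturbations from $\Share$, at most one for each value of $r$. Except with negligible probability, each of these has norm at most $C\varepsilon_j/\Lambda$. By Lemma~\ref{lem:maps}, all these states are within $C\varepsilon_j$ of the corresponding state of $\tilde\omega$. With \eqref{eq:contract}, this gives $e_{j+1}\le\frac14e_j+C\varepsilon_j$. Hence, outside an event of probability $\alpha$ plus a negligible term,
\begin{equation}\label{eq:ej}
e_j\le C\varepsilon_j\qquad(0\le j\le\Lambda).
\end{equation}

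\emph{Step 4: the promises hold.} Work outside that event. At index $k$ of the $j$th path update, the first component of agent 1's state is within $C\varepsilon_j$ of $x_k^{(j)}$. Agents $i$ and $1$ start each segment from the same state. By Lemma~\ref{lem:maps}, after its $r$ steps they differ by at most $Cr\eta\varepsilon_j$. There are at most $n/r$ segments, so the stacked vectors differ by at most $C\varepsilon_j$. The squared ratio to the noise level is at most $Cd\Lambda^3$.

In the tracker update, Lemma~\ref{lem:maps} gives $\|b_i-b_1\|\le C\sqrt n\,(e_j+e_{j+1}+2^{-\Lambda})\le C\sqrt n\,\varepsilon_j$. The squared ratio to the noise level is at most $Cn\eta\,d\Lambda\le Cd\Lambda$. This proves (i) if $C_0$ is large enough.

\emph{Step 5: total variation.} Let $Z$ be the noise added in step 3 of the algorithm. It is independent of $(x^{(\Lambda)},X,w)$. On the event \eqref{eq:ej}, the conditional laws of $x^{(\Lambda)}+Z$ and $X+Z$ are within $C\sqrt n\,\varepsilon_\Lambda2^{\Lambda/4}$ in total variation, which is negligible.

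It remains to compare $X+Z$ with $X$, given $w$. For a fixed path $h$ with $h_0=0$, the chain rule and Lemma~\ref{lem:maps} give
\[
\KL\big(\Law(X+h)\,\|\,\Law(X)\big)=\frac1{4\eta}\sum_{k<n}\E\big\|h_{k+1}-h_k+\eta[\cA(X+h)-\cA(X)]_k\big\|^2\le\frac{Cn}\eta\|h\|_\infty^2 .
\]
Apply Pinsker's inequality and average over $h=Z$. The result is negligible, which proves (ii). \qed

\section{Additional Technical Lemmas}

\begin{lemma}[Standard facts]\label{lem:facts}
All laws below have finite second moments.
\begin{enumerate}
\item[(a)] If $\nu$ is $\lambda$-strongly log-concave, then $\frac\lambda2\cW_2^2(\rho,\nu)\le\KL(\rho\,\|\,\nu)\le\frac1{2\lambda}I(\rho\,\|\,\nu)$.
\item[(b)] Along the Langevin diffusion of such a $\nu$, we have $\KL(\rho_t\,\|\,\nu)\le e^{-2\lambda t}\KL(\rho_0\,\|\,\nu)$ and $\KL(\rho_t\,\|\,\nu)\le\KL(\rho_0\,\|\,\nu)-tI(\rho_t\,\|\,\nu)$.
\item[(c)] Let $Z\sim\rho$ have finite Fisher information, and let $Z'$ be optimally coupled with it. Then $-\Ent(Z')\ge-\Ent(Z)+\E\langle\nabla\log\rho(Z),Z'-Z\rangle$.
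\item[(d)] The convolution of a $\lambda$-strongly log-concave law with $\cN(0,I)$ has a $1$-smooth and $\frac\lambda{1+\lambda}$-strongly convex potential.
\item[(e)] If $\nu\propto e^{-V}$ on $\R^m$, with $V$ convex and $\min V=0$, then $\E_\nu e^{V/2}\le2^m$.
\end{enumerate}
\end{lemma}

For (a) and (b) see \cite{BGL} and \cite[Chapter~11]{AGS}. The second part of (b) combines the entropy dissipation identity with the monotonicity of Fisher information. Part (c) is in \cite[Section~10.4]{AGS}, and (d) is in \cite{SW}. For (e), put the minimizer at the origin and integrate $e^{-V(x)/2}\le e^{-V(x/2)}$.

\begin{lemma}\label{lem:flight}
Let $Q,V$ be random vectors in $\R^d$, let $\nu$ be a law on $\R^d$, and let $\eta>0$. Assume that all second moments, and the entropies below and that of $Q$, are finite. Let $Q^*\sim\nu$ be the optimal transport image of $Q$, and write $D(\cdot)=\frac12\cW_2^2(\Law(\cdot),\nu)$. Then
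\begin{align*}
D(Q+\eta V)\le{}& D(Q)+\eta\,\E\langle V,Q-Q^*\rangle+\eta^2\,\E\,\KL\big(\Law(V\mid Q)\,\|\,\cN(0,I)\big)\\
&+\tfrac{\eta^2}2\big[\Ent(Q+\eta V)-\Ent(\nu)\big].
\end{align*}
\end{lemma}

\begin{proof}
We use the following inequality, valid for $t>0$ and any pair $(X,Y)$ with finite entropies and second moments:
\begin{equation}\label{eq:eot}
\tfrac12\cW_2^2(\Law X,\Law Y)\le\tfrac12\E\|X-Y\|^2-t\Big[\Ent(X,Y)-\tfrac12\Ent(X)-\tfrac12\Ent(Y)-\tfrac d2\log(2\pi t)\Big].
\end{equation}
It follows from the dynamic formula for entropic transport \cite{GLR}. Here is a direct proof by the Davies--Gaffney argument \cite{Dav}.

Let $\rho_X,\rho_Y$ be the marginal densities and let $\psi$ be bounded and Lipschitz. Then $\psi_s(y)=\inf_x\{\psi(x)+\|x-y\|^2/(2s)\}$ is Lipschitz and satisfies $\partial_s\psi_s=-\frac12\|\nabla\psi_s\|^2$ almost everywhere. Let $u_s=(\sqrt{\rho_X}\,e^{-\psi/t})*\cN(0,stI)$. Integration by parts gives
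\[
\frac d{ds}\int u_s^2e^{2\psi_s/t}=-t\int\big\|\nabla u_s+u_s\nabla\psi_s/t\big\|^2e^{2\psi_s/t}\le0 .
\]
So $\int u_1^2e^{2\psi_1/t}\le1$. By Cauchy--Schwarz, the function
\[
k(x,y)=\sqrt{\rho_X(x)\rho_Y(y)}\,(2\pi t)^{-d/2}\exp\Big(\frac{\psi_1(y)-\psi(x)-\frac12\|x-y\|^2}t\Big)
\]
has integral at most one. Thus $-\Ent(X,Y)\ge\E\log k(X,Y)$. Taking the supremum over $\psi$ and using Kantorovich duality proves \eqref{eq:eot}.

Take $X=Q+\eta V$, $Y=Q^*$ and $t=\eta^2$. Since $Y$ is a function of $Q$, we have $\Ent(X,Y)\ge\Ent(\nu)+\Ent(V\mid Q)+d\log\eta$. Expand $\E\|X-Y\|^2$. The claim follows because the relative entropy in the statement equals $\frac12\E\|V\|^2-\Ent(V\mid Q)+\frac d2\log(2\pi)$.
\end{proof}

The last lemma says that the mean force on $p$ is an approximate subgradient of $\phi$, with an error that does not involve $\ell$. The notation is that of the proof of Lemma~\ref{lem:chain}.

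\begin{lemma}\label{lem:force}
For $q,q'\in\R^d$ and every law $\rho$ with finite second moment,
\[
\big\langle\E_{z\sim\rho}\nabla F(q+z),\,q-q'\big\rangle\ge\phi(q)-\phi(q')-\tfrac12I(\rho\,\|\,\Pi_q).
\]
\end{lemma}

\begin{proof}
We may assume that the Fisher information is finite. Let $U(q,z)=F(q+z)+\frac12\|z\|^2$, and couple $z\sim\rho$ optimally with $z'\sim\Pi_{q'}$. Convexity of $F$ gives
\[
U(q',z')\ge U(q,z)+\langle\nabla F(q+z),q'-q\rangle+\langle\nabla_zU(q,z),z'-z\rangle+\tfrac12\|z'-z\|^2 .
\]
Take expectations and add Lemma~\ref{lem:facts}(c). We have $\nabla_zU+\nabla\log\rho=\nabla\log(\rho/\Pi_q)$, so completing the square yields
\[
\E U(q',z')-\Ent(z')\ge\E U(q,z)-\Ent(z)+\langle\E\nabla F(q+z),q'-q\rangle-\tfrac12I(\rho\,\|\,\Pi_q).
\]
Up to the same additive constant, the left side equals $\phi(q')$, and $\E U(q,z)-\Ent(z)$ equals $\phi(q)+\KL(\rho\,\|\,\Pi_q)\ge\phi(q)$.
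\end{proof}

\end{document}
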